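# A cube-root law for the stability of uniform oscillations in a quadratic integrate-and-fire neural field with short-range gap junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the neural field model of a ring of quadratic integrate-and-fire neurons with instantaneous synapses, Lorentzian excitabilities with positive centre, and Gaussian gap junction coupling of width $\sigma$. We assume that some Fourier coefficient of the synaptic kernel exceeds the zeroth one, as for a balanced Mexican hat. We prove that, as $\sigma\to0$, the spatially uniform oscillation is unstable for all gap junction strengths between a fixed constant and $(C-o(1))\sigma^{-2/3}$, and stable above $(C+o(1))\sigma^{-2/3}$, with an explicit $C$. On this scale we justify a nonlocal phase equation of Kuramoto–Sivashinsky type. For suitable fixed synaptic kernels, it yields stable standing and lurching waves at arbitrarily large gap junction strength.

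## I. Introduction

Neural field models derived exactly from networks of quadratic integrate-and-fire (QIF) neurons [1–3] make it possible to study how electrical and chemical synapses act together. In a single population, gap junctions promote synchrony. Pietras et al. showed that they create a collective oscillation, and observed that chemical synapses lose their influence on its frequency as the gap junctions become strong [3]. In spatially extended networks, Laing [2] and Byrne et al. [4] found that gap junctions can also create waves and other patterns.

Our starting point is the work of Omel'chenko and Laing on a ring with Mexican-hat synapses and narrow Gaussian gap junction coupling [5]. They computed standing, travelling and lurching waves for gap junction strengths $\kappa$ of order one. In one of their diagrams the uniform oscillation is stable only for $0.96934<\kappa<0.96974$, and their simulations become more irregular as $\kappa$ increases. This raises the question of how far in $\kappa$ such behaviour extends.

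In this paper we answer this question in the limit of small gap junction width $\sigma$. Let the excitabilities have half-width $\gamma$ and a positive centre, and let $j_m$ be the synaptic gain of the $m$th spatial mode minus that of the uniform mode. If some $j_m$ is positive, then no uniform stationary or periodic state is stable from a fixed value of $\kappa$ up to $(1-o(1))\kappa_c$, where

$$
\kappa_c=\Big(\frac{4\gamma}{\sigma^2}\,\max_{m\ge1}\frac{j_m}{m^2}\Big)^{1/3}.
$$

This lower bound holds for every even, nonnegative, normalised gap junction kernel of variance at most $\sigma^2$, and it is sharp for the Gaussian. We also construct stable standing waves (for a Mexican hat) and stable lurching waves (for a kernel with two harmonics) when $\kappa/\kappa_c$ is close to one and $\sigma$ is small. To our knowledge, neither the threshold nor the existence of these waves at strong coupling was known.

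Several ingredients have precedents. QIF networks have been reduced to phase models under the assumption of weak coupling [6,7]. Equations of Kuramoto–Sivashinsky type are a classical description of weakly unstable oscillations [8]. They have been obtained formally for oscillator fields [9,10], and rigorously for the complex Ginzburg–Landau equation [11]. Our mode-by-mode analysis follows the master stability approach [12], and our lurching waves use the drift near a 1:2 mode interaction studied in [13,14]. The new difficulty is that the synapses stay of order one, while the oscillation develops a population spike of height $\kappa^3$ and duration $\kappa^{-3}$.

Section II introduces the model, and Sec. III explains the mechanism informally. In Sec. IV we analyse the uniform oscillation and justify the phase equation. Section V contains the threshold and the examples, and Sec. VI a discussion. The estimates near the spike are proved in the Appendix.

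## II. Model and types of solutions

We study the equation considered in [5],

$$
\partial_tu=\gamma-\kappa u+i\Big[\eta_0+\kappa\,\mathcal K_{\rm v}\operatorname{Im}u+\frac{\kappa_{\rm s}}{\pi}\mathcal K_{\rm s}\operatorname{Re}u-u^2\Big],\tag{1}
$$

on a circle of length $2\pi$. We write $u=r+iv$ with $r>0$, so that $r/\pi$ is the firing rate and $v$ the mean voltage. The operators $\mathcal K_{\rm v}$ and $\mathcal K_{\rm s}$ are convolutions with even kernels $W_{\rm v}$ and $W_{\rm s}$. We assume that $\gamma,\eta_0>0$, that $W_{\rm s}$ is continuous, and that $W_{\rm v}$ is a probability density or the Dirac mass at zero. Put $J=\kappa_{\rm s}W_{\rm s}/\pi$ and

$$
J_0=\int J\,dx,\qquad j_m=\int J(x)(\cos mx-1)\,dx,\qquad w_m=\int W_{\rm v}(x)\cos mx\,dx,\tag{2}
$$

where the integrals run over $[-\pi,\pi]$. By the Gaussian kernel we mean the wrapped Gaussian, for which $w_m=e^{-\sigma^2m^2/2}$.

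Dividing $u,\kappa,J$ by $\sqrt{\eta_0}$ and $\gamma$ by $\eta_0$, and rescaling time, we may take $\eta_0=1$. The formula for $\kappa_c$ is invariant under this scaling. Equation (1) becomes

$$
\partial_tu=f(u)+iG,\qquad f(u)=\gamma+i(1-u^2)-(\kappa-iJ_0)r,\qquad G=\mathcal Dv+\mathcal Jr,\tag{3}
$$

where $\mathcal D=\kappa(\mathcal K_{\rm v}-1)$ and $\mathcal J\varphi=J*\varphi-J_0\varphi$.

We consider three types of time-dependent solutions:

1. Uniform oscillations, which are periodic in $t$ and independent of $x$.
2. Standing waves, which are periodic in $t$ and depend on $x$.
3. Lurching waves, which depend on $x$ and satisfy $u(x+\chi,t+T)=u(x,t)$ with $\chi\ne0$, but do not travel rigidly.

Each is a fixed point of a "shift and run" map [5,15]. Its multipliers are the spectral values of the derivative of this map on continuous functions. We call the solution *stable* if all multipliers, apart from those forced by translations in $t$ and $x$, lie in a disc of radius less than one. This implies orbital asymptotic stability. We call it *unstable* if a multiplier lies outside the unit circle.

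Throughout, $\gamma$ and $J$ are fixed and, unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $\kappa\to\infty$. We write $\|\cdot\|$ for the supremum norm, maximised over components, and $\operatorname{Lip}$ for the Lipschitz constant in $x$.

## III. Phenomenology

This section is heuristic, and the proofs use only its notation.

For large $\kappa$, the neurons at one position behave almost like a single neuron $\dot v=1+v^2$, which fires with period $\pi$. Between spikes, the equation $\dot r=\gamma-(\kappa-2v)r$ gives

$$
r\approx\gamma\kappa^{-1}+2\gamma\kappa^{-2}v .
$$

Through this residual firing, the synapses transmit a small multiple of the voltage. A phase perturbation with wave number $m$ therefore grows at the rate $2\gamma j_m\kappa^{-2}-\kappa(1-w_m)$. The two terms balance when $\kappa^3\sigma^2$ is of order one.

The spikes themselves do not contribute at linear order, because the phase response $\sin^2\theta$ has a double zero at the spike. They contribute a term quadratic in the phase differences. If the local phase advance is $\kappa^{-2}\Phi(x,s)$, with slow time $s=t/\kappa^2$ and $\nu=\kappa^3\sigma^2/2$, we thus expect

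$$
\partial_s\Phi=\nu\,\partial_x^2\Phi+\mathcal Q(\Phi),\qquad \mathcal Q(\Phi)=2\gamma\mathcal J\Phi+\mathcal B(\Phi,\Phi),\tag{4}
$$

where

$$
\mathcal B(\Phi,\psi)(x)=\int J(x-y)\,[\Phi(x)-\Phi(y)]\,[\psi(x)-\psi(y)]\,dy .
$$

## IV. Analytical methods

### A. Uniform oscillation

#### 1. Existence

**Proposition 1.** *For large $\kappa$, the equation $\dot u=f(u)$ has exactly one periodic orbit $U$ in the half-plane $r>0$, and all its equilibria there are unstable. The period $T$ tends to $\pi$.*

The proof is in the Appendix. We choose the origin of time so that $U(0)\in(0,1)$, which is the point of the orbit opposite the spike.

#### 2. The period map

We describe states near $U(0)$ by pairs $X=(\Phi,\Xi)$ of real functions of $x$:

$$
u=U(\kappa^{-2}\Phi)+i\kappa^{-7/2}\,\Xi\;\dot U(\kappa^{-2}\Phi).\tag{5}
$$

Let $P_a$ be the flow of Eq. (1) for time $T+a\kappa^{-2}$ in these coordinates. Put $P=P_0$ and $h=T\kappa^{-2}$. Our main estimate, also proved in the Appendix, is the following.

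**Proposition 2.** *Fix $M>0$. Suppose either that $X=0$ and $W_{\rm v}$ is arbitrary, or that $\|X\|\le M$, $\operatorname{Lip}X\le M$ and $\int x^2W_{\rm v}\,dx\le M\kappa^{-3}$. Then for large $\kappa$ and $|a|\le M$ the map $P_a$ is defined near $X$, and*

$$
DP(X)\psi=\big(e^{T\mathcal D}[\psi_1+hD\mathcal Q(\Phi)\psi_1]+o(h),\ o(1)\big),\tag{6}
$$

$$
P(X)=\big(e^{T\mathcal D}[\Phi+h\mathcal Q(\Phi)]+o(h),\ o(1)\big),\tag{7}
$$

$$
DP_a(X)=DP(X)+o(1),\qquad \partial_aP_a(X)=(1,0)+o(1).\tag{8}
$$

*The errors are measured in the supremum norm. They are uniform in $X$, $W_{\rm v}$, $a$ and $\psi=(\psi_1,\psi_2)$ with $\|\psi\|\le1$.*

#### 3. Linear stability

**Proposition 3.** *Put $\Delta_m=2\gamma j_m-\kappa^3(1-w_m)$. For every $\varepsilon>0$ there is $\kappa_1$, independent of $W_{\rm v}$, such that the following holds for $\kappa\ge\kappa_1$. The oscillation $U$ is unstable if $\Delta_m\ge\varepsilon$ for some $m\ge1$, and stable if $\Delta_m\le-\varepsilon$ for all $m\ge1$.*

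**Proof:** The operator $DP(0)$ commutes with translations and reflection. By (6), it acts on the $m$th Fourier mode by a real matrix

$$
\begin{pmatrix}e^{-h\kappa^3(1-w_m)}(1+2\gamma hj_m)+o(h)&o(h)\\ o(1)&o(1)\end{pmatrix},
$$

with errors uniform in $m$. Since $DP(0)$ is a constant matrix plus a compact operator, its spectrum is the closure of the set of eigenvalues of these matrices.

If $\Delta_m\ge\varepsilon$, then $\kappa^3(1-w_m)$ is bounded and the upper left entry is $1+h\Delta_m+o(h)$. The cone $|\psi_2|\le|\psi_1|$ is then invariant, and in it $|\psi_1|$ grows by a factor of at least $1+\varepsilon h/2$.

If $\Delta_m\le-\varepsilon$, the upper left entry has modulus at most $e^{-\varepsilon h}+o(h)$, so both absolute row sums are at most $1-\varepsilon h/2$. For $m=0$, one eigenvalue is the trivial multiplier $1$ and the determinant is $o(1)$. ∎

### B. Phase equation

In the rest of this section $W_{\rm v}$ is Gaussian and

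$$
\kappa\to\infty,\qquad \kappa^3\sigma^2/2\to\nu>0.\tag{9}
$$

Let $\mathcal F_s$ be the semiflow of Eq. (4) on continuous functions.

**Proposition 4.** *Fix $s_1>0$ and put $n=\lfloor s_1/h\rfloor$. Consider a set of data $X=(\Phi,\Xi)$ which is bounded in the Lipschitz norm, and on which $\mathcal F_s(\Phi)$ is uniformly bounded for $0\le s\le s_1$. Then, uniformly on this set, $P^n(X)\to(\mathcal F_{s_1}(\Phi),0)$ in the Lipschitz norm, and $DP^n(X)\to D\mathcal F_{s_1}(\Phi)\oplus0$ in the operator norm on continuous functions.*

**Proof:** By mollification it suffices to treat $C^1$ data. The operator $E=e^{T\mathcal D}$ has norm one. We first show that

$$
\|E^k-e^{kh\nu\partial_x^2}\|\to0\quad\text{uniformly for }s_0\le kh\le s_1,\tag{10}
$$

for each $s_0>0$. With $s=kh$, the operator $E^k-e^{-s\kappa^3}$ has Fourier multipliers $e^{-s\kappa^3(1-w_m)}-e^{-s\kappa^3}$. These tend to $e^{-s\nu m^2}$ for each $m$. For some $c>0$, they are bounded by $e^{-cm^2}$ when $\sigma|m|\le1$, and by $s\kappa^3w_me^{-c\kappa^3}$ otherwise. Hence they converge in $\ell^1$, which proves (10).

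Write $X_k=P^k(X)=(\Phi_k,\Xi_k)$, and let $K$ exceed the bound on $\mathcal F_s(\Phi)$ by one. As long as $\|\Phi_k\|\le K$ and Proposition 2 applies, we have $\|DP(X_k)\|\le1+C_Kh$ for large $\kappa$, where $C_K$ is independent of $M$. Translation invariance gives

$$
\partial_xX_{k+1}=DP(X_k)\,\partial_xX_k,\tag{11}
$$

so $\operatorname{Lip}X_k\le e^{C_Ks_1}\operatorname{Lip}X$. We can therefore fix $M$ so that Proposition 2 applies as long as $\|\Phi_k\|\le K$.

Iterating (7) yields

$$
\Phi_k=E^k\Phi+h\sum_{l<k}E^{k-l}\mathcal Q(\Phi_l)+o(1).
$$

The terms with $(k-l)h<s_0$ contribute $O(s_0)$. For $kh<s_0$, both $E^k$ and the heat semigroup move the Lipschitz function $\Phi$ by $O(\sqrt{s_0})$. Since $s_0$ is arbitrary, (10) lets us replace the powers of $E$ by the heat semigroup, with error $o(1)$. The result is a Riemann sum for Duhamel's formula for (4). The discrete Gronwall inequality gives $\max_k\|\Phi_k-\mathcal F_{kh}(\Phi)\|\to0$, so the bound $K$ is never reached.

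The same argument applied to (6) gives the convergence of $DP^n$. Here the steps with $lh<s_0$ contribute $O(s_0)$ to the sum, and $D\mathcal F_s(\Phi)$ is norm-continuous for $s\ge s_0$. Convergence in the Lipschitz norm now follows from (11). ∎

### C. Standing and lurching waves

Let $\Phi_*(x-cs)+\Omega s$ solve Eq. (4), with $\Phi_*$ nonconstant. The linearisation in the moving frame is

$$
\Lambda=\nu\partial_x^2+c\,\partial_x+D\mathcal Q(\Phi_*).
$$

Its kernel contains $1$ and $\partial_x\Phi_*$. We call the solution *hyperbolic* if zero has algebraic multiplicity two and there is no other spectrum on the imaginary axis.

**Proposition 5.** *Suppose that this solution is hyperbolic. Then in the limit (9), for all large $\kappa$, Eq. (1) has a solution with*

$$
u(x+\chi,t+T_\kappa)=u(x,t),\qquad T_\kappa\to\pi,\qquad\kappa^2\chi\to\pi c,
$$

*whose coordinates (5) at $t=0$ tend to $(\Phi_*,0)$. It is a lurching wave if $c\neq0$, and a standing wave if $c=0$ and $\Phi_*$ is even. It is stable if the nonzero spectrum of $\Lambda$ lies in the left half-plane, and unstable otherwise.*

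**Proof:** We first find a state that recurs after $n=\lfloor1/h\rfloor$ periods, and then show that it recurs after one. Let $\tau_\chi X=X(\cdot+\chi)$ and

$$
\mathcal P(X,a,\chi)=\tau_\chi P_aP^{n-1}(X),\qquad H=\mathcal P-X,\qquad X_*=(\Phi_*,0),\qquad L=e^{\Lambda}\oplus0 .
$$

Let $\Pi$ be the spectral projection of $L$ that removes the double eigenvalue $1$, and let $\Sigma$ be its range. The map

$$
H_0(\psi,a,\chi)=(L-1)\psi+a(1,0)+\chi\,\partial_xX_*
$$

is an isomorphism from $\Sigma\times\mathbb R^2$ onto the continuous pairs.

Let $\mathcal Y$ consist of the triples $Y=(X,a,\chi)$ with $X-X_*\in\Sigma$ and $\operatorname{Lip}(X-X_*)\le1$ that lie within supremum distance $\varepsilon$ of $Y_*=(X_*,-\Omega,c)$. This set is convex and complete. Near $\Phi_*$, the map $\mathcal F_1$ is smooth from $C^0$ to $C^1$. Proposition 4 and (8) therefore give three facts:

- $H(Y_*)=o(1)$;
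- $\operatorname{Lip}(\mathcal P-X_*)\le C\varepsilon+o(1)$ on $\mathcal Y$;
- as a map on $\mathcal Y$, the difference $H(Y)-H_0(Y-Y_*)$ has Lipschitz constant at most $C\varepsilon+o(1)$.

For small $\varepsilon$ and large $\kappa$, the map $Y\mapsto Y-H_0^{-1}H(Y)$ is thus a contraction with values in the $\varepsilon$-ball. Its first component is

$$
\mathcal P-(1-\Pi)H+L(1-L)^{-1}\Pi H .
$$

Both $1-\Pi$ and $L$ are bounded from $C^0$ to $C^1$, so the Lipschitz constraint is preserved too. Hence $H$ has a unique zero $(X_\kappa,a_\kappa,\chi_\kappa)$ in $\mathcal Y$. Since $\varepsilon$ is arbitrary, this zero tends to $Y_*$, and $X_\kappa\to X_*$ in the Lipschitz norm.

Next we solve the two scalar equations $(1-\Pi)(\tau_\chi P_aX_\kappa-X_\kappa)=0$ for small $(a,\chi)$. The projection $1-\Pi$ integrates the first component against smooth functions $\varphi$, for which $(E-1)\varphi=h\nu\,\partial_x^2\varphi+o(h)$. By (7) and the equation for $\Phi_*$, the left-hand side equals

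$$
(a+\Omega h)(1,0)+(\chi-ch)\,\partial_xX_*+o(h),
$$

plus a term that vanishes at $a=\chi=0$ and, by (8), has a small Lipschitz constant. There is thus a unique small solution, with $a=-\Omega h+o(h)$ and $\chi=ch+o(h)$.

By (6)–(8) and (11), the state $\tilde X=\tau_\chi P_aX_\kappa$ tends to $X_*$ in the Lipschitz norm. Shifts commute with the flow, so $(\tilde X,a_\kappa,\chi_\kappa)$ is also a zero of $H$ in $\mathcal Y$. Uniqueness gives $\tilde X=X_\kappa$, which is the required recurrence. It also gives $(a_\kappa,\chi_\kappa)=n(a,\chi)$.

If $c=0$ and $\Phi_*$ is even, both constructions commute with reflection, so uniqueness gives $\chi=0$. The solution is never stationary or rigidly travelling. Indeed, the spatial mean of $r$ is $O(1/\kappa)$ at $t=0$, while its integral over a period is at least $\pi-o(1)$ by (A15).

Finally, $D_X\mathcal P=L+o(1)$ at the fixed point. Translates of $X_\kappa$ are also fixed points, so the bounded difference quotients of $X_\kappa$ are approximate null vectors of the Fredholm operator $D_X\mathcal P-1$. A subsequence converges uniformly, and hence $X_\kappa\in C^1$. Translations in $t$ and $x$ therefore account for both multipliers near $1$. The remaining spectrum of $D_X\mathcal P$ is close to that of $L$ on $\Sigma$, which proves the last assertion. ∎

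## V. Results

### A. The threshold

Suppose that $j_m>0$ for some $m$, and put

$$
j_*=\max_{m\ge1}\frac{j_m}{m^2},\qquad\kappa_c=\Big(\frac{4\gamma j_*}{\sigma^2}\Big)^{1/3},\qquad\nu_c=2\gamma j_* .\tag{12}
$$

In the limit (9) we have $(\kappa/\kappa_c)^3\to\nu/\nu_c$.

**Proposition 6.** *There is $\kappa_0$, depending only on $\gamma$ and $J$, such that the following holds for every $\varepsilon\in(0,1)$ and all sufficiently small $\sigma$.*

*(i) If $\int x^2W_{\rm v}\,dx\le\sigma^2$ and $\kappa_0\le\kappa\le(1-\varepsilon)\kappa_c$, then every spatially uniform stationary or periodic solution of Eq. (1) is unstable.*

*(ii) If $W_{\rm v}$ is Gaussian and $\kappa\ge(1+\varepsilon)\kappa_c$, then the uniform oscillation is stable.*

**Proof:** (i) By Proposition 1 we need only consider $U$. Let $m$ attain the maximum in (12). Since $1-w_m\le m^2\sigma^2/2$,

$$
\Delta_m\ge2\gamma j_m\big(1-\kappa^3/\kappa_c^3\big).
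$$

For $\kappa\le\kappa_c/2$ this exceeds $\gamma j_m$, and Proposition 3 provides $\kappa_0$. For $\kappa_c/2\le\kappa\le(1-\varepsilon)\kappa_c$ it exceeds $2\gamma j_m\varepsilon$, and Proposition 3 applies once $\sigma$ is small.

(ii) Choose $m_0$ with $j_*m_0^2\ge\sup_mj_m$. For small $\sigma$ and all $m\geq1$,

$$
2(1-w_m)/\sigma^2\ge\min(m,m_0)^2/(1+\varepsilon).
$$

Hence $\kappa^3(1-w_m)\ge2\gamma j_*(1+\varepsilon)^2\min(m,m_0)^2$. This gives $\Delta_m\le-4\varepsilon\gamma j_*$, and Proposition 3 applies. ∎

**Remark 1.** For purely local gap junctions, $w_m=1$. If some $j_m>0$, Proposition 3 then shows that the uniform oscillation is unstable for *all* large $\kappa$. This includes every kernel with net inhibition, since $j_m\to-J_0$ as $m\to\infty$.

### B. Standing waves

Put $\Phi=2\gamma\sum_mz_me^{imx}$ and $\alpha_m=2\gamma j_m/\nu$, and use $\nu s$ as time. Since $\mathcal B(\Phi,\Phi)=\mathcal J(\Phi^2)-2\Phi\mathcal J\Phi$, Eq. (4) becomes

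$$
\dot z_m=(\alpha_m-m^2)z_m+\sum_{k\in\mathbb Z}(\alpha_m-\alpha_k-\alpha_{m-k})z_kz_{m-k}.\tag{13}
$$

The mean $z_0$ does not appear on the right, so we discard it.

We use the centre manifold theorem in the following form [16]. Consider a semilinear parabolic equation on the circle, with smooth nonlinearity, at an equilibrium with no spectrum in the open right half-plane. Then there is a local attracting invariant manifold, tangent to the centre eigenspace. It can be chosen of any prescribed finite smoothness in the state and the parameters, and it respects translations and reflection.

**Proposition 7.** *Suppose that $j_1>0$ and $j_m<m^2j_1$ for all $m\ge2$, and put $\rho=j_2/j_1$. In the limit (9) with Gaussian $W_{\rm v}$, Eq. (1) has, for all large $\kappa$,*

*(i) a stable standing wave, if $2<\rho<4$ and $\nu$ is slightly below $\nu_c$;*

*(ii) an unstable standing wave, if $0<\rho<2$ and $\nu$ is slightly above $\nu_c$.*

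**Proof:** At $\nu=\nu_c$ we have $\alpha_1=1$ and $\alpha_2=\rho$, and only $z_{\pm1}$ are critical. To leading order on the centre manifold, $z_2=(\rho-2)z_1^2/(4-\rho)$. The equation for $z_1$ contains the term $-2\alpha_2\bar z_1z_2$, so

$$
\dot z_1=\Big(\frac{\nu_c}{\nu}-1\Big)z_1-\frac{2\rho(\rho-2)}{4-\rho}|z_1|^2z_1+\dots
$$

By reflection symmetry, all coefficients of this equation are real. It describes a pitchfork bifurcation, supercritical in case (i) and subcritical in case (ii). The equilibria with real $z_1\neq0$ give even hyperbolic solutions with $c=0$, and Proposition 5 applies. ∎

Let $W_{\rm s}$ be the difference of two normalised Gaussians of widths $\sigma_1<\sigma_2\le1$, restricted to $[-\pi,\pi]$, and let $\kappa_{\rm s}>0$. Then

$$
\pi j_m/\kappa_{\rm s}=e^{-m^2\sigma_1^2/2}-e^{-m^2\sigma_2^2/2},
$$

up to a truncation error below $0.004$.

For the widths $(0.5,1)$ used in [5], the first two values of the right-hand side are $0.276$ and $0.471$, and all are below one. Thus $j_*=j_1$ and $\rho\approx1.7$, so case (ii) applies. For $\gamma=0.5$ and $\sigma=0.1$, formula (12) gives $\kappa_c\approx5.6$ when $\kappa_{\rm s}=10$, and $\kappa_c\approx7.0$ when $\kappa_{\rm s}=20$.

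For the widths $(0.25,0.5)$, the first three values are $0.087$, $0.276$ and $0.430$. Thus $\rho\approx3.2$ and case (i) applies. This Mexican hat supports stable standing waves at arbitrarily large $\kappa$, for every $\gamma>0$ and $\kappa_{\rm s}>0$.

### C. Lurching waves

**Proposition 8.** *Fix $\gamma,j_1>0$. For every small $\varepsilon>0$ there are*

$$
j_2=j_1\big(4-6\varepsilon+O(\varepsilon^2)\big),\qquad\nu=\nu_c\big(1-\varepsilon+O(\varepsilon^2)\big)
$$

*with the following property. Let $\kappa_{\rm s}W_{\rm s}(x)=j_1\cos x+j_2\cos2x$, and let $W_{\rm v}$ be Gaussian with $\sigma^2=2\nu\kappa^{-3}$. Then Eq. (1) has a stable lurching wave for all large $\kappa$.*

**Proof:** For this kernel, $\alpha_m=0$ when $|m|\ge3$. Write $\alpha_1=1+\varepsilon\mu_1$ and $\alpha_2=4+\varepsilon\mu_2$. At $\varepsilon=0$ we have $\dot z_3=-9z_3-10z_1z_2+\dots$, so $z_3=-\frac{10}9z_1z_2+\dots$ on the centre manifold.

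The equations for $z_1$ and $z_2$ contain $-6\bar z_2z_3$ and $6\bar z_1z_3$ respectively, and the coefficient of $\bar z_2z_4$ vanishes. Up to terms of order four in $(z_1,z_2,\varepsilon)$, we obtain

$$
\begin{aligned}
\dot z_1&=\varepsilon\mu_1z_1-2\alpha_2\bar z_1z_2+\tfrac{20}3|z_2|^2z_1,\\
\dot z_2&=\varepsilon\mu_2z_2+(\alpha_2-2\alpha_1)z_1^2-\tfrac{20}3|z_1|^2z_2 .
\end{aligned}
$$

Introduce translation-invariant variables by

$$
2\alpha_2z_2e^{-2i\arg z_1}=\varepsilon(y_1+iy_2),\qquad2\alpha_2(\alpha_2-2\alpha_1)|z_1|^2=\varepsilon^2y_3,
$$

and multiply time by $\varepsilon$. Up to errors that are $O(\varepsilon^2)$ in $C^1$, locally in $y_3>0$,

$$
\dot y_1=g_2y_1+y_3-2y_2^2,\qquad\dot y_2=(g_2+2y_1)y_2,\qquad\dot y_3=2(g_1-y_1)y_3,
$$

where $g_1=\mu_1+\frac5{48}\varepsilon(y_1^2+y_2^2)$ and $g_2=\mu_2-\frac5{12}\varepsilon y_3$.

For $\varepsilon=0$ and $(\mu_1,\mu_2)=(1,-2)$, the point $y=(1,1,4)$ is an equilibrium. The derivative of the right-hand side with respect to $(\mu_1,\mu_2,y_3)$ is invertible there. Keeping $y_1=y_2=1$, we continue the equilibrium to small $\varepsilon>0$. This determines $\nu=2\gamma j_1/\alpha_1$ and $j_2=j_1\alpha_2/\alpha_1$.

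The Jacobian with respect to $y$ at this equilibrium is

$$
\begin{pmatrix}-2&-4&1\\2&0&-\frac5{12}\varepsilon\\-8+\frac53\varepsilon&\frac53\varepsilon&0\end{pmatrix},
$$

with errors $O(\varepsilon)$ in the first row and $O(\varepsilon^2)$ in the others. Its characteristic polynomial is

$$
\lambda^3+(2+O(\varepsilon))\lambda^2+(16+O(\varepsilon))\lambda+10\varepsilon+O(\varepsilon^2).
$$

All roots have negative real part by the Routh–Hurwitz criterion. In the same time variable, $\arg z_1$ changes at the rate $-y_2+O(\varepsilon^2)\ne0$. We have thus found a stable hyperbolic solution of (4) with $c=\nu\varepsilon(1+O(\varepsilon^2))$, and Proposition 5 applies. ∎

## VI. Discussion

We have shown that the instability of uniform oscillations seen in [5] also occurs at strong gap junction coupling. For short-range Gaussian coupling, it ends only at the strength (12), which grows like $\sigma^{-2/3}$ and does not depend on $\eta_0>0$. Near this strength the same type of model supports stable standing and lurching waves. The lurching waves shift by an amount of order $\kappa^{-2}$ per period.

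The results are asymptotic and local. We have not estimated $\kappa_0$, so the values $5.6$ and $7.0$ are predictions for $\sigma=0.1$ rather than proved bounds. Stability of the uniform oscillation above $\kappa_c$ does not exclude other attractors. For the exact Mexican hat of [5], the standing waves we construct are unstable, and we do not know whether Eq. (4) has stable patterns of larger amplitude. Equation (4) has no fast time scale, so this question is well suited to numerical continuation.

The argument of Sec. III attributes the instability to neurons in the tail of the Lorentzian distribution, which fire between population spikes. It would be interesting to determine the threshold for lighter tails, for finite networks, and for synapses with their own dynamics.

## Appendix

### 1. A single position

Consider $\dot u=f(u)+iG(t)$ with a real input $G$. Put

$$
u=-i\cot\zeta,\qquad\zeta=\theta-iq,\qquad S=\sin^2\zeta,\qquad\lambda=|\sin\zeta| .
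$$

Since $(u-1)/(u+1)=e^{-2i\zeta}$, the half-plane $r>0$ without the point $u=1$ corresponds to $q>0$, with $\theta$ taken modulo $\pi$. We have $\lambda^2=\sin^2\theta+\sinh^2q$ and

$$
r=\frac{\sinh2q}{2\lambda^2},\qquad S=\lambda^2-2\cos^2\theta\sinh^2q-\frac i2\sin2\theta\sinh2q,\tag{A1}
$$

$$
\dot\zeta=\omega+SG,\qquad\omega=1+S\,[J_0r+i(\kappa r-\gamma)].\tag{A2}
$$

Define $N=i/f(u)=S/\omega$, and write $N=\ell^2e^{i\beta}$ with $\ell>0$ and $\beta$ taken modulo $2\pi$. Then $\dot r=\operatorname{Re}f=\ell^{-2}\sin\beta$. From $Df(u)w=-2iuw-(\kappa-iJ_0)\operatorname{Re}w$ we obtain

$$
\dot N/N=2iu(1+NG)-(i\kappa+J_0)e^{i\beta}\sin\beta .\tag{A3}
$$

**Proposition 9.** *Let $\kappa$ be large and suppose that one of the following holds.*

*(a) $G=0$ and $u$ is a nonconstant periodic solution with $r>0$.*

*(b) $u$ is defined on $[0,t_1]\subset[0,4]$, with $r(0)>0$, $|u(0)|\le2\gamma/\kappa$ and $|\beta(0)|\le3\gamma\kappa^{-2}$. The input satisfies $\lambda^2|G|\le\kappa^{-1/2}$ and $\int_0^{t_1}\lambda|G|\,dt\le1$.*

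*Then, with constants depending only on $\gamma$ and $J_0$,*

$$
\dot\theta=1+O(\kappa^{-1/2}),\quad\ell\asymp\lambda\asymp|\sin\theta|+\kappa^{-3},\quad|u|\le C/\ell,\quad|\omega-1|\le C(\ell^2+\kappa^{-2}),\tag{A4}
$$

$$
r\le C(\kappa^{-1}+\kappa^{-3}\ell^{-2}),\qquad|e^{i\beta}-1|\le Cb,\quad\text{where }b=\kappa^{-2}+\kappa^{-3}/\ell .\tag{A5}
$$

*Moreover, for each $\varepsilon>0$ we have $\kappa r\to\gamma$ and $\kappa^2\beta\to2\gamma$, uniformly where $t\ge\varepsilon$ and $|\sin\theta|\ge\varepsilon$.*

**Proof:** The planar vector field satisfies $\operatorname{div}(r^{-2}f)=r^{-2}(\kappa-2\gamma/r)$. By Dulac's criterion, every periodic orbit meets the strip $r\le2\gamma/\kappa$. In both cases we may therefore start in this strip. There $\tanh2q=2r/(1+|u|^2)$ is small, and $q\le r\lambda^2$ gives $q\le3\gamma\kappa^{-1}\sin^2\theta$.

Put $q_*=\kappa^{-1}\sin^2\theta+\kappa^{-3}$, and suppose that $q\le M_0q_*$ up to some time. Then $q/\lambda\le2M_0/\kappa$ where $|\sin\theta|\ge1/\kappa$, and $q\le2M_0\kappa^{-3}$ elsewhere. Also $q\le\lambda$. Equations (A1) and (A2) give

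$$
\operatorname{Re}\omega=1+O(q+\kappa q^2/\lambda)=1+O(1/\kappa),
$$

which proves the estimate for $\dot\theta$. They also give

$$
\dot q=\gamma\sin^2\theta-(\kappa+e)q,\qquad|e|\le C\big(q/\lambda+\kappa q^2/\lambda^2+\lambda|G|\big).
$$

The integrals of $q/\lambda$ and $\kappa q^2/\lambda^2$ over a unit time interval tend to zero. Hence $\int_\tau^t|e|\le C(1+t-\tau)$ for large $\kappa$, with $C$ independent of $M_0$.

Since $q_*(\tau)\le C(1+\kappa^2(t-\tau)^2)q_*(t)$, variation of constants yields $q\le C_1q_*$, with $C_1$ independent of $M_0$. Taking $M_0>C_1$ shows that this bound persists. For $t\ge1/\kappa$, the same formula gives

$$
q(t)\ge c\int_{t-1/\kappa}^t\sin^2\theta\,d\tau\ge c_1\kappa^{-3}.
$$

Earlier times are covered by periodicity in case (a), and by $|\sin\theta|\approx1$ in case (b). This proves (A4) and the bound on $r$.

Where $|\sin\theta|\le1/\kappa$, we have $\omega=1+O(\kappa^{-2})$ and $S/\lambda^2=1+O(\kappa^{-3}/\lambda)$, which gives the bound on $\beta$. Elsewhere, $r\le C/\kappa$ and $|v|\le C\kappa$, so the imaginary part of (A3) reads

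$$
\dot\beta=2r\big(1+O(\kappa^{-1/2})\big)-\big(\kappa\cos\beta+O(\kappa^{1/2})\big)\sin\beta .
$$

For large $C$, the bound $|\beta|\le C\kappa^{-2}$ holds at the start of each such time interval and is preserved on it. The two limits follow by variation of constants, first in $\dot r=\gamma-(\kappa-2v)r$ and then in the last equation. ∎

We write variations of a solution of (3) as $f(u)\xi$, with $\xi=\xi_1+i\xi_2$. Using the identity $\operatorname{Re}(f\xi)-\xi\operatorname{Re}f=-i\xi_2\bar f$, we find that the variational equation is exactly

$$
\dot\xi=-(i\kappa+J_0)e^{2i\beta}\xi_2+2iuNG\,\xi+N\mathcal D\operatorname{Re}(\xi/N)+N\mathcal J\operatorname{Re}(f\xi).\tag{A6}
$$

**Proof of Proposition 1:** Let $G=0$. By the preceding proof, any orbit that meets the strip $r\le2\gamma/\kappa$ enters and remains in the compact annulus $c_1\kappa^{-3}\le q\le C_1q_*$. There $\dot\theta=1+o(1)$. The Poincaré–Bendixson theorem therefore gives a periodic orbit.

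Every periodic orbit lies in this annulus and winds once around it, so its period tends to $\pi$. By (A5) and (A6), its nontrivial multiplier is

$$
\exp\Big(-\int_0^T(\kappa\cos2\beta+J_0\sin2\beta)\,dt\Big)<1 .
$$

Two such orbits would have an equilibrium or a nonattracting periodic orbit between them, so there is only one. Every equilibrium has $r>2\gamma/\kappa$, and hence its Jacobian has positive trace $\kappa-2\gamma/r$. ∎

### 2. Proof of Proposition 2

**Step 1: Set-up.** By mollification we may assume that $X\in C^1$. Constants may now depend on $M$ and $J$. Put $|\xi|_*=\max(\|\xi_1\|,\kappa^{3/2}\|\xi_2\|)$.

For bounded $X$, the state (5) satisfies $f(u)=\dot U(\kappa^{-2}\Phi)(1+O(\kappa^{-5/2}))$, because $Df=O(\kappa)$ and $|\dot U|\asymp1$ there. Hence the initial conditions in Proposition 9(b) hold at every $x$, with $\theta\approx-\pi/2$. A variation $\psi$ of $X$ with $\|\psi\|\le1$ corresponds to

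$$
\kappa^2\xi=\psi_1+i\kappa^{-3/2}\psi_2+O(\kappa^{-5/2}).\tag{A7}
$$

The function $\hat\xi=\partial_xu/f(u)$ solves (A6), and $|\hat\xi(0)|_*\le2M\kappa^{-2}$. Also $G=O(1/\kappa)$ at $t=0$. Let $[0,t_1]\subset[0,4]$ be the largest interval on which $|\hat\xi|_*\le5M\kappa^{-2}$ and the conditions on $G$ in Proposition 9(b) hold at every $x$. Steps 2 and 3 improve these bounds, which shows that $t_1=4$.

**Step 2: Comparison of two positions.** A prime denotes evaluation at $x'$ instead of $x$. We have

$$
\partial_x\zeta=\omega\hat\xi,\qquad|\partial_xr|\le C\kappa^{-2}(b+\kappa^{-3/2})\ell^{-2},\qquad\frac{\partial_xN}{N}=2iu\hat\xi+(\kappa-iJ_0)\frac{\partial_xr}{f}.
$$

Thus $\partial_x\zeta$ and $\partial_xN^{1/2}$ are both $O(\kappa^{-2})$. Put $\delta=\kappa^{-2}|x-x'|/\ell'$, or $\delta=0$ in the case $X=0$. Using $|u-u'|=|\sin(\zeta-\zeta')|/(\lambda\lambda')$, we obtain

$$
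|\ell-\ell'|\le C\delta\ell'\le C\kappa^{-2},\qquad|N/N'-1|\le C(\delta+\delta^2),\qquad|u-u'|\le C\delta/\ell .\tag{A8}
$$

All positions spike during the interval $I=\{t:|\theta(0,t)|\le\kappa^{-3/2}\}$, which has length $O(\kappa^{-3/2})$. In $I$ we have $r\le C\kappa^{-3}\ell^{-2}$ and $b\le C\kappa^{-3}/\ell$. Outside $I$ we have $\ell/\ell'=1+O(\kappa^{-1/2})$ and $b\le C\kappa^{-3/2}$.

Different positions spike at different times, so we measure errors by

$$
[g]=\int_{[0,t_1]\setminus I}\|g\|\,dt+\sup_x\int_I|g|\,dt .
$$

By (A4), $[\ell^{-1}]\le C\log\kappa$, $[\ell^{-2}]\le C\kappa^3$ and $[b]\le C\kappa^{-2}$.

Put $\Gamma=\kappa\int W_{\rm v}(x-x')(\delta+\delta^2)\,dx'$. The moment bound on $W_{\rm v}$, together with (A8) and $\ell/\ell'\le C(1+\kappa|x-x'|)$, gives

$$
[\Gamma]\le C\kappa^{-5/2}\log\kappa,\qquad\ell|\mathcal Dv|\le C\Gamma,\qquad\ell^2|\mathcal Dv|\le C\kappa^{-5/2}.
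$$

Outside $I$, the bound on $\partial_xr$ gives $\ell^2|\mathcal Jr|\le C\kappa^{-7/2}$. In $I$, the inequality $\ell\le\ell'+C\kappa^{-2}$ gives

$$
\ell^2r'\le C\kappa^{-1},\qquad\int_I\ell^2r'\,dt\le C\kappa^{-4},\qquad\int_I\ell r'\,dt\le C\kappa^{-2},\qquad\int_I\ell^2|\dot r'|\,dt\le C\kappa^{-1}.\tag{A9}
$$

It follows that $\ell^2|G|\le C/\kappa$ and $[\ell G]\le C\kappa^{-2}$. This improves the conditions on $G$.

**Step 3: Bounds on variations.** The operator $e^{t\mathcal D}$ is an average of the powers of $\mathcal K_{\rm v}$, with Poisson weights of mean $\kappa t$. Differentiating these weights and applying the Cauchy–Schwarz inequality gives $\|\mathcal De^{t\mathcal D}\|\le\sqrt{\kappa/t}$. For $0\le t\le|I|$, the operator $e^{t\mathcal D}$ is dominated by the fixed positive operator $e^{\kappa|I|\mathcal K_{\rm v}}$. Therefore

$$
\Big\|\int_0^te^{(t-\tau)\mathcal D}g(\tau)\,d\tau\Big\|\le2[g].\tag{A10}
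$$

Let $\xi$ solve (A6), normalised so that $\sup_{t\le t_1}|\xi(t)|_*=1$. By (A8),

$$
N\mathcal D\operatorname{Re}(\xi/N)=e^{i\beta}(\cos\beta\,\mathcal D\xi_1+\sin\beta\,\mathcal D\xi_2)+O(\Gamma).
$$

Also $\operatorname{Re}(f\xi)=\dot r\xi_1-\xi_2\operatorname{Im}f$, and $|Nf'|\le C(1+\kappa^{-4}\ell'^{-2})$. The real part of (A6) therefore reads

$$
\dot\xi_1=\mathcal D\xi_1+A+B+g,\qquad A=\operatorname{Re}(2iuN)(\mathcal Jr)\xi_1,\qquad B=(\operatorname{Re}N)\,\mathcal J(\dot r\xi_1),\tag{A11}
$$

where

$$
|g|\le C\Big(b^2|\mathcal D\xi_1|+\|\xi_2\|+\kappa^{-1/2}b+\kappa^{-3/2}\ell|G|+\Gamma+\kappa^{-11/2}\!\int\ell'^{-2}dx'\Big).
$$

The last four terms have norm $[\,\cdot\,]$ at most $C\kappa^{-5/2}\log\kappa$. Using $\|\mathcal D\|\le2\kappa$ and Step 2, we get $[A]\le C\kappa^{-2}$, $[B]\le C\kappa^{-1}$ and $[g]\le C\kappa^{-3/2}$. By (A10),

$$
\xi_1(t)=e^{t\mathcal D}\xi_1(0)+O(1/\kappa),\qquad\text{and hence}\qquad\|\mathcal D\xi_1(t)\|\le C\sqrt{\kappa/t}.\tag{A12}
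$$

The imaginary part of (A6) reads

$$
\dot\xi_2=-\kappa\xi_2+O(\kappa^{-2}\|\mathcal D\xi_1\|)+\tilde g,
$$

where

$$
|\tilde g|\le C\big(\kappa^{-1/2}b+\kappa^{-2}/\ell+\ell|G|+\Gamma+b\ell^2|\mathcal J\operatorname{Re}(f\xi)|\big).
$$

To estimate the last term we use $|\operatorname{Re}(f\xi)|\le C(b+\kappa^{-3/2})\ell^{-2}$. Outside $I$, this term is $O(\kappa^{-3})$. In $I$ we have $b\ell^2\le C\kappa^{-3}(\ell'+\kappa^{-2})$, so its integral is $O(\kappa^{-2})$. Thus $[\tilde g]\le C\kappa^{-2}\log\kappa$. Variation of constants and (A12) give

$$
\|\xi_2(t)\|\le e^{-\kappa t}\|\xi_2(0)\|+C\kappa^{-2}\log\kappa,\qquad\int_0^{t_1}\|\xi_2\|\,dt\le C\kappa^{-5/2}.\tag{A13}
$$

By (A12) and (A13), every solution of (A6) satisfies $\sup_t|\xi(t)|_*\le2|\xi(0)|_*$. In particular $|\hat\xi|_*\le4M\kappa^{-2}$, and so $t_1=4$.

The same estimates bound the first two terms of $g$ by $C\kappa^{-5/2}$ in the norm $[\,\cdot\,]$. Hence $[g]=o(\kappa^{-2})$. We call terms with this property *negligible*.

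**Step 4: Between spikes.** Outside $I$, the term $A$ is $O(\kappa^{-7/2}/\ell)$ and hence negligible. In $B$ we have

$$
(\operatorname{Re}N)\,\dot r'=\sin\beta'\,\big(1+O(\kappa^{-1/2})\big).
$$

By Proposition 9, $\sin\beta'=2\gamma\kappa^{-2}(1+o(1))$ at times farther than $\varepsilon$ from $0$ and from $I$. By (A5), the remaining times contribute $O(\varepsilon\kappa^{-2}+\kappa^{-3}\log\kappa)$. Since $\varepsilon$ is arbitrary, $A+B=2\gamma\kappa^{-2}\mathcal J\xi_1$ outside $I$, up to negligible terms.

**Step 5: The spike.** In $I$, the parts of $A$ and $B$ that come from the local term $-J_0$ of $\mathcal J$ are $O(\kappa^{-3}/\ell)$, and hence negligible. We integrate the rest of $B$ by parts, using

$$
Z=(\operatorname{Re}N)\int J(x-x')\,r'\xi_1'\,dx' .
$$

At the ends of $I$ we have $Z=O(\kappa^{-3})$. By (A9), $\mathcal DZ$ is negligible in $I$.

The term of $\dot Z$ that contains $\dot\xi_1'$ is also negligible. Indeed, by (A9) and (A11),

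$$
\int_I\ell^2r'|\dot\xi_1'|\,dt\le\int_I\ell^2r'\big(2\kappa+|A'|+|g'|+|B'|\big)\,dt\le C\kappa^{-3}.
$$

For the term $B'$ we used $r'|N'|\le C\kappa^{-3}$ and the last bound in (A9).

Now $2iuN=(\sin2\zeta)/\omega$. By (A3) and (A4), both $\operatorname{Re}(2iuN)$ and $\operatorname{Re}\dot N$ therefore equal $2\theta+O(\ell/\kappa)$ in $I$. Up to negligible terms, it follows that

$$
\partial_t(\xi_1-Z)=\mathcal D(\xi_1-Z)+2\theta\int J(x-x')\,r'\,(\xi_1-\xi_1')\,dx'\qquad\text{in }I.\tag{A14}
$$

We evaluate the last term using three facts.

First, $\operatorname{Re}(u\dot\zeta)=\partial_t\arg\sin\zeta$, and this argument increases by $\pi+o(1)$ across $I$. Since $\dot\zeta=1+O(1/\kappa)$ in $I$ and $\int_I|u|\,dt\le C\log\kappa$, we have

$$
\int_Ir'\,dt=\pi+o(1).\tag{A15}
$$

Second, applying (A12) to $\hat\xi$ gives $\partial_x\theta=\kappa^{-2}\big(e^{t\mathcal D}\partial_x\Phi+o(1)\big)$ in $I$. Since $\|\mathcal D\Phi\|=O(\kappa^{-1/2})$, integration in $x$ yields

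$$
\theta=\theta'+\kappa^{-2}(\Phi-\Phi')+o(\kappa^{-2}).
$$

The contribution of $\theta'$ is negligible, because $|\theta'|r'\le C\kappa^{-3}/\ell'$.

Third, by (A12), $\xi_1$ changes by only $O(\kappa^{-1/2})$ across $I$, and $e^{t\mathcal D}=1+O(\kappa^{-1/2})$ for $t\le|I|$.

Fix $t_*\in I$. Together, these facts show that the last term of (A14) adds $2\pi\kappa^{-2}\mathcal B(\Phi,\xi_1(t_*))+o(\kappa^{-2})$ to $\xi_1$.

**Step 6: Conclusion.** For $t=T+a\kappa^{-2}$, Steps 3–5 give

$$
\xi_1(t)=e^{t\mathcal D}(1+2\gamma h\mathcal J)\xi_1(0)+2\pi\kappa^{-2}e^{(t-t_*)\mathcal D}\mathcal B\big(\Phi,e^{t_*\mathcal D}\xi_1(0)\big)+o(\kappa^{-2}),
$$

and $\kappa^{3/2}\|\xi_2(t)\|=o(1)$.

If $X=0$, the term with $\mathcal B$ vanishes. Otherwise, $e^{t_*\mathcal D}$ is an average of translations $\tau_y$ in which $|y|$ has mean $O(\kappa^{-1/2})$. Since $\mathcal B(\Phi,\tau_y\psi)=\tau_y\mathcal B(\tau_{-y}\Phi,\psi)$ and $\Phi$ is Lipschitz, this operator commutes with $\mathcal B(\Phi,\cdot)$ up to $o(1)$.

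Now we use $T\to\pi$, and apply (A7) at the initial and final times. This gives (6), and also the first part of (8), since $e^{t\mathcal D}=e^{T\mathcal D}+O(1/\kappa)$.

To justify (A7) at the final time, move the initial state along the segment from $0$ to $X$. The final state starts at $P_a(0)=(a,0)$, and by Step 3 its coordinates move at bounded speed. They therefore stay bounded. Integrating (6) along the same segment gives (7).

Finally, differentiation in $a$ corresponds to $\kappa^2\xi=1+NG$. By Step 2, this equals $1+O(\kappa^{-5/2})$ at the final time, so (A7) gives the second part of (8). ∎

## References

1. E. Montbrió, D. Pazó and A. Roxin, Macroscopic description for networks of spiking neurons, Phys. Rev. X **5**, 021028 (2015).
2. C. R. Laing, Exact neural fields incorporating gap junctions, SIAM J. Appl. Dyn. Syst. **14**, 1899 (2015).
3. B. Pietras, F. Devalle, A. Roxin, A. Daffertshofer and E. Montbrió, Exact firing rate model reveals the differential effects of chemical versus electrical synapses in spiking networks, Phys. Rev. E **100**, 042412 (2019).
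4. Á. Byrne, J. Ross, R. Nicks and S. Coombes, Mean-field models for EEG/MEG: from oscillations to waves, Brain Topogr. **35**, 36 (2022).
5. O. E. Omel'chenko and C. R. Laing, Activity patterns in ring networks of quadratic integrate-and-fire neurons with synaptic and gap junction coupling, arXiv:2406.01881 (2024).
6. E. Montbrió and D. Pazó, Exact mean-field theory explains the dual role of electrical synapses in collective synchronization, Phys. Rev. Lett. **125**, 248101 (2020).
7. P. Clusella, B. Pietras and E. Montbrió, Kuramoto model for populations of quadratic integrate-and-fire neurons with chemical and electrical coupling, Chaos **32**, 013105 (2022).
8. Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).
9. Y. Kawamura, From the Kuramoto-Sakaguchi model to the Kuramoto-Sivashinsky equation, Phys. Rev. E **89**, 010901(R) (2014).
10. P. Ashwin, S. Coombes and R. Nicks, Mathematical frameworks for oscillatory network dynamics in neuroscience, J. Math. Neurosci. **6**, 2 (2016).
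11. G. van Baalen, Phase turbulence in the complex Ginzburg-Landau equation via Kuramoto–Sivashinsky phase dynamics, Commun. Math. Phys. **247**, 613 (2004).
12. L. M. Pecora and T. L. Carroll, Master stability functions for synchronized coupled systems, Phys. Rev. Lett. **80**, 2109 (1998).
13. D. Armbruster, J. Guckenheimer and P. Holmes, Heteroclinic cycles and modulated travelling waves in systems with O(2) symmetry, Physica D **29**, 257 (1988).
14. M. R. E. Proctor and C. A. Jones, The interaction of two spatially resonant patterns in thermal convection. Part 1. Exact 1:2 resonance, J. Fluid Mech. **188**, 301 (1988).
15. T. M. Wasylenko, J. E. Cisternas, C. R. Laing and I. G. Kevrekidis, Bifurcations of lurching waves in a thalamic neuronal network, Biol. Cybern. **103**, 447 (2010).
16. M. Haragus and G. Iooss, *Local Bifurcations, Center Manifolds, and Normal Forms in Infinite-Dimensional Dynamical Systems* (Springer, 2011).
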